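# Importance Weighting and the Tails of the Best Elliptical Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

Importance weighted variational inference (IWVI) is expected to prefer heavier tails as its number of samples $M$ grows. We ask which tails it picks when any elliptical distribution is allowed. We show that the objective is concave in the variational density, so there is a unique best radial distribution. Its tail rate is exactly $\max\{\alpha,\gamma/(M-1)\}$, where $\alpha$ describes the heaviest directions of the posterior and $\gamma$ the steepest. As a second contribution, we find the tails of the resulting importance weights. For posteriors with Gaussian or exponential tails, two samples make all moments finite. For a class of steeper posteriors, each extra sample lowers the Pareto shape of the weights by exactly $\alpha/\gamma$, until it reaches zero.

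## 1 Introduction

Variational inference (VI) replaces a posterior on $\mathbb R^d$ with a tractable density $q$. We write $p(z)$ for the posterior, omitting the data, and assume that it is positive and continuous. Let $\omega=p/q$, let $R=\omega(z)$ with $z\sim q$, and let $R_M$ be the average of $M$ independent copies of $R$. Maximizing the importance weighted ELBO (IW-ELBO) of Burda et al. [1] amounts to minimizing the gap

$$\Delta_M(q)=-\mathbb E\log R_M. \tag{1}$$

Domke and Sheldon [3] identified this gap as a KL-divergence between augmented distributions. They also argued that IWVI, unlike ordinary VI, should favor the dispersed proposals of defensive sampling [6]. This led them to elliptical distributions, and to the suggestion that the best form of $q$ depends on $M$. Their experiments compare Gaussians with Student-T distributions.

But an elliptical distribution can have any radial density. If IWVI is free to choose it, *how heavy are the tails that it chooses with $M$ samples?*

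Previous work describes the two extremes. For $M=1$, Ghafourpour et al. [4] found the best radial density. As $M\to\infty$, under moment conditions, IWVI minimizes the variance of the weights [2, 3]. Tail parameters have also been learned within parametric families [8]. To our knowledge, the optimal tails have not been determined for any finite $M\ge2$.

Our first contribution is to determine them for all such $M$. For example, suppose the posterior has Student-T tails with $\nu$ degrees of freedom on a cone of directions, and decays like $\exp(-c\|z\|^\gamma)$ in the others. Then the best elliptical distribution has the moments of a Student-T with

$$\max\Big\{\nu,\ \frac{\gamma}{M-1}\Big\}$$

degrees of freedom. The same is true of the best scale mixture of Gaussians. In particular, the tail rate stops changing at a finite $M$.

Our second contribution is to determine how defensive this choice is, by finding which moments of the weights are finite. On the Dirichlet posteriors of [3] with $d\ge7$, the best elliptical distribution for $M=1$ always gives infinite variance. The best one for $M=2$ gives finite moments of every order.

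All theorems are proved in the Appendix.

## 2 Concavity

The ordinary ELBO is concave in $q$. For $M\ge2$ this is less clear, since $q$ enters Eq. 1 both through an $M$-fold product measure and through the weights. A Laplace transform separates the samples.

**Theorem 1.** *The IW-ELBO is strictly concave in $q$ where it is finite. Formally,*

$$\Delta_M(q)=\int_0^\infty\big(\phi_q(s)^M-e^{-sM}\big)\frac{ds}{s},\qquad \phi_q(s)=\int q\,e^{-sp/q}\,dz, \tag{2}$$

*and the integrand is non-negative and strictly convex in $q$. Further, $\Delta_M$ has a unique minimizer over any convex, $L^1$-closed family of densities on which it is not identically infinite.*

This integral representation of a logarithm is standard (see, e.g., [9]). He and Owen [5] showed that importance sampling variance is convex in mixture weights, which corresponds to the limit $M\to\infty$.

## 3 Elliptical Distributions

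Fix a center $\mu$ and a positive definite $\Sigma=A^\top A$. Write $z=\mu+rA^\top u$, with $r>0$ and $u$ on the unit sphere. Let $\sigma$ be the uniform distribution on the sphere and $\mathbb E_u$ its expectation. A *shell* is a set with fixed $r$. The elliptical family $\mathcal E$ consists of all densities that are constant on shells. It is convex and closed.

Our results hold for every $(\mu,\Sigma)$. They therefore also apply to any optimum found by fitting $\mu$, $\Sigma$ and the radial density together.

To treat different tails at once, we measure distance by $t=\log r$ or by a positive power of $r$. Polynomial, exponential and Gaussian tails correspond to $t=\log r$, $t=r$ and $t=r^2$. Let $e^{-V_t(u)}$ be the posterior density of $(t,u)$ with respect to $dt\,\sigma(du)$. Thus $V_t=-\log p-d\cdot t+\text{const}$ when $t=\log r$, and $V_t=-\log p+O(\log t)$ otherwise. For $q\in\mathcal E$, let $e^{-U(t)}$ be the density of $t$. Then

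$$\log\omega=U(t)-V_t(u).$$

Given $q$, let $S$ be a sum of $M-1$ independent copies of $R$, and define

$$\Psi(y)=\mathbb E\Big[\log(e^y+S)-\frac{e^y}{e^y+S}\Big],\qquad \lambda=\mathbb E\,\Psi(\log R)=\log M-\Delta_M(q)-\frac1M .$$

**Theorem 2.** *The gap has a unique minimizer $q^*_M$ over $\mathcal E$. After a change on a null set, it is positive, its log-weights are bounded on bounded sets, and on every shell*

$$\mathbb E_u\,\Psi\big(U(t)-V_t(u)\big)=\lambda. \tag{3}$$

For $M=1$ we have $\Psi(y)=y-1$, so $U(t)=\mathbb E_uV_t+\text{const}$. This is the result of Ghafourpour et al. [4]: ordinary VI takes the geometric mean of the posterior over each shell.

In general, $\Psi'(y)=\mathbb E\big[(e^y/(e^y+S))^2\big]$. This squared normalized weight also appears in the gradients of Tucker et al. [10] and Jiang et al. [7]. For $M\ge2$ it vanishes as $y\to-\infty$, so directions with very low posterior density are discounted. How fast it vanishes depends on the tails of $q$ itself, and this feedback determines the answer.

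## 4 Optimal Tails

We describe the posterior by two finite rates, with limits taken as $t\to\infty$.

- It has **ridge rate** $\alpha\ge0$ if $G_b(t)=\mathbb E_u(bt-V_t(u))_+$ tends to $0$ for all $b<\alpha$ and to $\infty$ for all $b>\alpha$.
- It has **wall rate** $\gamma\ge0$ if $1+\mathbb E_u(V_t)_+$ and $1+\max_u(V_t)_+$ are both $e^{(\gamma+o(1))t}$.

Informally, the density of $(t,u)$ is about $e^{-\alpha t}$ in its heaviest directions, ignoring very thin sets, and about $\exp(-e^{\gamma t})$ in its steepest. If $V_t/t$ converges uniformly to a positive continuous function $h$, as with Gaussian or exponential tails, then $\alpha=\min h$ and $\gamma=0$.

The **tail rate** of $q$ is $\beta(q)=\sup\{b\ge0:\mathbb E_q\,e^{bt}<\infty\}$. For a Student-T distribution and $t=\log r$, this is the number of degrees of freedom.

**Theorem 3 (Optimal tails).** *If the posterior has ridge rate $\alpha$ and wall rate $\gamma$, then for every $M\ge2$,*

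$$\beta(q_M^*)=\beta_M:=\max\Big\{\alpha,\ \frac{\gamma}{M-1}\Big\}. \tag{4}$$

*If also $t=\log r$ and $p$ is bounded, then $\Delta_M$ has a unique minimizer over the scale mixtures $\int\mathcal N(\mu,e^{2\tau}\Sigma)\,m(d\tau)$, and its tail rate is again $\beta_M$.*

One might have guessed $\gamma/M$ in place of $\gamma/(M-1)$. Here is the intuition for the difference. If $q$ has tail rate $b$, then all $M$ samples hit a wall near distance $t$ with probability about $e^{-Mbt}$, at a cost of about $e^{\gamma t}$. So $b>\gamma/M$ keeps the gap finite. But the optimum depends on the *marginal* cost of moving one sample to distance $t$. That cost arises only when the other $M-1$ samples hit a wall, and it balances the marginal gain when $(M-1)b=\gamma$.

When $V_t/t\to h$, the dependence on $M$ is abrupt. The tail rate is $\mathbb E_uh$ at $M=1$, drops to $\min h$ at $M=2$, and never changes again.

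## 5 Importance Weights

Define the Pareto shape $k$ of the weights by $1/k=\sup\{v:\mathbb ER^v<\infty\}$. Estimates of $k$ are a common diagnostic for VI [11]. The variance is finite if $k<1/2$ and infinite if $k>1/2$. All moments are finite if $k=0$.

**Theorem 4.** *Let $q=q_M^*$.*

*(a) Suppose the posterior has rates $\alpha>0$ and $\gamma$, and that $\min_uV_t/t\to\alpha$. If $M>1+\gamma/\alpha$, then $k=0$.*

*(b) Suppose that, uniformly in $u$,*

$$V_t(u)=\alpha t+(1+o(1))\,e^{\gamma t}h(u)+o(t), \tag{5}$$

*where $\alpha,\gamma>0$, $h\ge0$ is bounded, and $0<\sigma(h=0)<1$. Then for every $M\ge1$,*

$$k=\Big(1-(M-1)\frac\alpha\gamma\Big)_+. \tag{6}$$

*For $M\ge2$, also $U(t)/t\to\beta_M$ and $\mathbb P(\log R_M\le-y)=y^{-M\beta_M/\gamma+o(1)}$ as $y\to\infty$.*

The last statement shows that better weights have a cost. Burda et al. [1] bounded the mean absolute deviation of $\log R_M$ as evidence that this estimator has moderate variance. Under Eq. 5, its variance at the optimum is infinite whenever $3\le M<2\gamma/\alpha$.

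Finite moments do not imply bounded weights. For posteriors with $\gamma=0$, the next result gives the second-order term.

**Theorem 5.** *Suppose $V_t(u)=t\,h(u)+O(\log t)$ uniformly, where $h$ is continuous with minimum $\alpha>0$. Suppose $\sigma(h\le\alpha+s)\sim as^\kappa$ as $s\downarrow0$, with $a,\kappa>0$. Let $M\ge2$ and $q=q_M^*$. Then $C_M=(\kappa+1)(\lambda-\Psi(-\infty))/a$ is finite and positive, and*

$$U(t)-\alpha t\sim(C_Mt^\kappa)^{1/(\kappa+1)},\qquad \log\mathbb P(\log R>y)\sim-\alpha\,C_M^{-1/\kappa}\,y^{1+1/\kappa}.$$

Here $M$ affects only the constant, while the exponent depends on the geometry. For example, take $p=\mathcal N(\mu,\Lambda^{-1})$ with $d\ge2$, where the smallest eigenvalue of $A\Lambda A^\top$ is simple. Then $\kappa=(d-1)/2$ and the exponent is $(d+1)/(d-1)$. As $d$ grows this approaches $1$, the exponent of a power law for $R$.

These results concern exact optima over nonparametric families. They do not determine the best degrees of freedom within the Student-T family, where the same parameter also controls the bulk.

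## 6 Examples

We begin with the three models in the experiments of [3].

**Dirichlet.** After stick-breaking, the coordinates are independent shifted logits of Beta variables. So $-\log p(z)=H(z)+O(1)$, where $H(z)=\sum_i\big(a_i(z_i)_-+b_i(z_i)_+\big)$ with $a_i,b_i>0$. Take $t=r$ and $h(u)=H(A^\top u)$.

For $M=1$, we have $U(t)\sim t\,\mathbb E_uh$. Since $\mathbb ER^v=\int e^{(v-1)U}\,\mathbb E_ue^{-vV_t}dt$, this gives $k=1-\alpha/\mathbb E_uh$. Evaluating $h$ in the directions $\pm A^{-\top}e_i$ shows that $\alpha\le\min(a_i,b_i)/\|A^{-\top}e_i\|\le\min(a_i,b_i)\|Ae_i\|$. Therefore

$$\mathbb E_uh=\mathbb E|u_1|\sum_i\frac{a_i+b_i}{2}\|Ae_i\|\ \ge\ \alpha\sqrt{2d/\pi}.$$

So $k\ge1-\sqrt{\pi/(2d)}$ for every $\mu$ and $\Sigma$, and the variance is infinite when $d\ge7$. For every $M\ge2$, Theorem 4(a) gives $k=0$.

**Clutter.** The prior is Gaussian and the likelihood lies between two positive constants. With $t=r^2$, Theorem 4(a) again gives $k=0$ for all $M\ge2$.

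**Logistic regression.** Take independent Cauchy priors, and absorb the labels into the covariates $x_i$. Let $h(u)=\sum_i(x_i^\top A^\top u)_-$. If the classes overlap, so that $h>0$ everywhere, then taking $t=r$ gives $k=0$ for all $M\ge2$.

If the data are strictly separable, take $t=\log r$. Then $V_t=e^th+O(t)$, so $\gamma=1$. On an open set of separating directions, $V_t\le d\cdot t+O(1)$. Everywhere, $V_t\ge d\cdot t+2\sum_i\log|z_i/r|-O(1)$, and these logarithms are uniformly integrable in $u$. So $\alpha=d$, and the optimum has tail rate $d$ for every $M\ge2$.

In the remaining examples the tails change gradually with $M$.

**Probit regression.** Take strictly separable data and a multivariate Student-T prior with $\nu$ degrees of freedom. Eq. 5 holds with $t=\log r$, $\alpha=\nu$, $\gamma=2$ and $h(u)=\frac12\sum_i(x_i^\top A^\top u)_-^2$. With a Cauchy prior, the tail rates for $M=1,2,3$ are $\infty,2,1$, and the Pareto shapes are $1,\frac12,0$.

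**Log-Gamma.** Let $z$ be the logarithm of a Gamma variable with shape $a$, so $-\log p=e^z-az+\text{const}$. Eq. 5 holds with $t=r$, $\gamma=\sqrt\Sigma$ and $\alpha=a\sqrt\Sigma$. Hence $k=(1-(M-1)a)_+$ for every $\mu$ and $\Sigma$. When $a=0.01$, the weights have infinite variance for $M\le50$, and have all moments exactly when $M\ge101$.

## A Appendix

Constants may depend on $p,\mu,\Sigma$ and $M$.

### A.1 Proofs for Sections 2 and 3

**Proof of Theorem 1.** For $w>0$, Frullani's integral gives $-\log w=\int_0^\infty(e^{-sMw}-e^{-sM})\,ds/s$. The integrand has the sign of $1-w$, and $\mathbb E(\log R_M)_+\le\mathbb ER\le1$. So we may set $w=R_M$ and exchange the integrals, which gives Eq. 2. Jensen's inequality gives $\phi_q(s)\ge e^{-s}$.

Let $K(x)=(1+x)e^{-x}$. For $c>0$, the function $y\mapsto ye^{-c/y}$, set to zero at $y=0$, has derivative $K(c/y)$. This derivative increases strictly from $0$ to $1$. So $\phi_q(s)$ is strictly convex and $L^1$-continuous in $q$, and the same holds for its $M$th power. By Fatou's lemma, $\Delta_M$ is lower semicontinuous.

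For existence, take $0<\delta<1$ and any measurable set $B$. Then

$$\mathbb P(R\le\delta)^M\log(1/\delta)\le\mathbb E(\log R_M)_-\le\Delta_M(q)+1,\qquad q(B)\le\mathbb P(R\le\delta)+p(B)/\delta.$$

Thus, on a sublevel set of $\Delta_M$, we have $q(B)\to0$ uniformly as $p(B)\to0$. By the Dunford–Pettis theorem, sublevel sets are relatively weakly compact in $L^1$. Their intersections with the family are closed and convex, hence weakly compact, so the minimum is attained. Strict convexity gives uniqueness. ∎

We next record some properties of $\Psi$, for positive $q$ with finite gap. The formula for $\Psi'$ shows that $\Psi$ is convex, strictly increasing and 1-Lipschitz. Also $\mathbb E|\Psi(\log R)|\le\mathbb E|\log(MR_M)|+1<\infty$. Strict monotonicity then gives

$$\lambda>\Psi(-\infty). \tag{7}$$

**Lemma 6.** *Let $q>0$ minimize $\Delta_M$ over a convex family, with finite value, and let $\omega=p/q$. If a member $q'$ has finite gap and $\mathbb E_{q'}|\Psi(\log\omega)|<\infty$, then $\mathbb E_{q'}\Psi(\log\omega)\le\lambda$.*

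*Proof.* Let $D_\epsilon=(\phi^M_{q+\epsilon(q'-q)}-\phi_q^M)/\epsilon$. By convexity, as $\epsilon\downarrow0$ this decreases to

$$D_0(s)=M\phi_q(s)^{M-1}(\mathbb E_{q'}-\mathbb E_q)K(s\omega).$$

Differentiation under the integral is valid because $0\le K\le1$. Both gaps are finite, so $D_1$ is integrable against $ds/s$. Optimality gives $\int D_\epsilon\,ds/s\ge0$, and monotone convergence gives $\int D_0\,ds/s\ge0$.

Since $\phi_q(s)^{M-1}=\mathbb Ee^{-sS}$, for each $w>0$ we have

$$\int_0^\infty\phi_q(s)^{M-1}\big(K(s)-K(sw)\big)\frac{ds}s=\mathbb E\Big[\log\frac{S+w}{S+1}+\frac1{S+1}-\frac w{S+w}\Big]=\Psi(\log w)-\Psi(0).$$

The integrand has constant sign in $s$, so Fubini's theorem applies under both $q$ and $q'$. It gives $\int D_0\,ds/s=M\big(\lambda-\mathbb E_{q'}\Psi(\log\omega)\big)$. ∎

**Proof of Theorem 2.** The uniform density on $\{r\le1\}$ has finite gap, so Theorem 1 gives a unique minimizer $q$.

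Suppose $q$ vanishes on a bounded union of shells $B$ with volume $|B|>0$. Let $q_\epsilon=(1-\epsilon)q+\epsilon1_B/|B|$. If no sample falls in $B$, the samples are distributed as $q$ and have larger weights than before. Otherwise $R_M\ge c/\epsilon$, where $c=|B|\inf_Bp/M$. So for small $\epsilon$,

$$\Delta_M(q_\epsilon)\le(1-\epsilon)^M\Delta_M(q)+\big(1-(1-\epsilon)^M\big)\log(\epsilon/c)<\Delta_M(q).$$

Hence $q>0$ almost everywhere.

Now let $q'$ be $q$ conditioned on a union of shells of positive mass. The ratio $q'/q$ is bounded, and the weights of $q'$ are a constant multiple of $\omega$, so Lemma 6 applies. Thus the left side of Eq. 3 is at most $\lambda$ for almost every $t$. Its average under $q$ is $\lambda$, so equality holds almost everywhere. By Eq. 7, Eq. 3 has a unique root $U(t)$ for every $t$, and we use this root on the exceptional set.

Finally, Eq. 3 places $\Psi^{-1}(\lambda)$ between the minimum and maximum of $\log\omega$ on each shell. So $|\log\omega-\Psi^{-1}(\lambda)|$ is at most the oscillation of $\log p$ on that shell, which is bounded on bounded sets. ∎

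### A.2 Proofs for Section 4

From now on $M\ge2$ unless stated otherwise. For $y\ge0$, define

$$J(y)=\Psi(0)-\Psi(-y),\qquad F(y)=\mathbb P(\log R\le-y).$$

**Lemma 7.** *$J$ is increasing and concave, with $J(0)=0$ and $J(y)=o(y)$ as $y\to\infty$. Further,*

$$\Psi(y)=y_+-J(y_-)+O(1)\quad\text{on }\mathbb R, \tag{8}$$

$$M^{-2}F(y)^{M-1}\le J'(y)\le e^{-y}+F(y/2)^{M-1}. \tag{9}$$

*Proof.* We have $J'(y)=\mathbb E\big[(e^{-y}/(e^{-y}+S))^2\big]$, which decreases to zero. If all $M-1$ weights in $S$ are at most $e^{-y}$, the ratio is at least $1/M$. If any of them exceeds $e^{-y/2}$, the ratio is at most $e^{-y/2}$. This proves Eq. 9. Eq. 8 is immediate for $y\le0$. For $y\ge0$ it follows from $y-1\le\Psi(y)\le\log(e^y+M-1)$. ∎

**Proof of Theorem 3 for $\mathcal E$.** Write $q=q_M^*$ and $\beta=\beta(q)$. By the root test,

$$\beta=\liminf_n\,-\tfrac1n\log q(n\le t<n+1).$$

*Step 1: $\liminf U(t)/t\ge\alpha$, and so $\beta\ge\alpha$.* Suppose $U(t)\le bt$ along a sequence $t\to\infty$, with $b<b'<\alpha$. Then $U-V_t\le-(b'-b)t+(b't-V_t)_+$. Since $\Psi$ is increasing and 1-Lipschitz, Eq. 3 gives

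$$\lambda\le\Psi(-(b'-b)t)+G_{b'}(t)\to\Psi(-\infty).$$

This contradicts Eq. 7.

*Step 2: $\beta\ge\gamma/(M-1)$.* Otherwise, choose $b>\beta$ and $\epsilon>0$ such that

$$\rho=\gamma-(M-1)b-(M+1)\epsilon>0.$$

Put $y_n=e^{(\gamma-\epsilon)n}$. Note that $\mathbb E_u(V_t)_+\le2y_n+\sigma(V_t\ge2y_n)\max_u(V_t)_+$. So the wall condition gives, for large $n$,

$$\sigma(V_t\ge2y_n)\ge e^{-\epsilon n}\qquad\text{for all }t\in[n,n+2]. \tag{10}$$

For infinitely many $n$, we have $q(n\le t<n+1)\ge2e^{-bn}$. For these $n$, the set $B_n=\{t\in[n,n+1):U(t)\le bn\}$ has mass at least $e^{-bn}$, because the rest of the interval has mass at most $e^{-bn}$.

If $n$ is large, $t\in B_n$ and $V_t(u)\ge2y_n$, then $\log\omega\le-y_n$. Hence $F(y_n)\ge e^{-(b+\epsilon)n}$. Concavity gives $J(y_n)\ge y_nJ'(y_n)$. So by Eqs. 9 and 10, for $t\in B_n$,

$$\mathbb E_uJ\big((\log\omega)_-\big)\ge e^{-\epsilon n}\,y_n\,M^{-2}F(y_n)^{M-1}\ge M^{-2}e^{\rho n}.$$

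On the other hand, $\mathbb E_u(\log\omega)_+\le bn+t+G_{-1}(t)=O(n)$. By Eqs. 3 and 8, these two expectations differ by $O(1)$, a contradiction.

*Step 3: if $\beta>\gamma/(M-1)$, then $U(t)/t\to\alpha$, and so $\beta=\alpha$.* Choose $b<\beta$ and $c>\gamma$ with $(M-1)b>c$. By Step 1 and the wall condition, $-\log\omega\le e^{ct}$ for large $t$. On the remaining bounded set, $\log\omega$ is bounded. So for large $y$, Markov's inequality gives

$$F(y)\le q(e^{ct}\ge y)=O(y^{-b/c}).$$

By Eq. 9, $J'$ is integrable, so $J$ is bounded. Eqs. 3 and 8 now show that $\mathbb E_u(U(t)-V_t)_+$ is bounded in $t$. For any $b'>\alpha$ we have $G_{b'}\to\infty$, so $U(t)<b't$ for large $t$. With Step 1, this proves the claim.

The three steps together give Eq. 4. ∎

**Proof of Theorem 3 for scale mixtures.** Write $\mathbb E_\tau$ for expectation under $\mathcal N(\mu,e^{2\tau}\Sigma)$. Under this law, $t=\tau+\xi$, where $\xi$ has density $\eta(\xi)\propto\exp(d\cdot\xi-e^{2\xi}/2)$. A mixture therefore has $e^{-U}=m*\eta$.

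The family is convex. It is also closed: along an $L^1$-convergent sequence the laws of $t$ are tight, so the mixing measures are tight, and a weak limit point represents the limit.

Boundedness of $p$ and the wall condition give $|\log p|\le C(1+r^C)$. So every Gaussian has $\Delta_M\le\Delta_1<\infty$, and Theorem 1 gives a unique minimizer $q$. Let $m$ be its mixing measure. From $e^{-U}=m*\eta$ we get $|U(t)|\le C(1+|t|+e^{2t})$, so $\mathbb E_\tau|\log\omega|<\infty$. Applying Lemma 6 and then averaging over $m$ gives

$$\mathbb E_\tau\Psi(\log\omega)\le\lambda\ \text{ for all }\tau,\quad\text{with equality for $m$-almost all }\tau. \tag{11}$$

Let $b>\beta=\beta(q)$. Since $\mathbb Ee^{v\xi}<\infty$ for all $v\ge0$, we have $m[n,n+1)\ge e^{-bn}$ for infinitely many $n$. For these $n$ and all $\tau\in[n,n+1)$,

$$U(\tau+\xi)\le bn+\zeta,\qquad\zeta=\max_{|v|\le1}|\log\eta(\xi+v)|,$$

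and $\zeta$ is integrable. Choose $\tau_n\in[n,n+1)$ with equality in Eq. 11.

*Step 1.* If $\beta<\alpha$, take $\beta<b<b'<\alpha$. As before,

$$\lambda\le\mathbb E\,\Psi\big(-(b'-b)n+\zeta+b'|\xi|\big)+\mathbb E\,G_{b'}(\tau_n+\xi).$$

The first term decreases to $\Psi(-\infty)$. The second tends to zero, since $G_{b'}$ is continuous and vanishes at $\pm\infty$. This contradicts Eq. 7.

*Step 2.* If $\beta<\gamma/(M-1)$, take $b,\epsilon,\rho,y_n$ as before. The event $\xi\in[0,1]$ has a fixed probability $c_0>0$. On this event, for every $\tau\in[n,n+1)$, we have $t\in[n,n+2]$ and $U(t)\le bn+O(1)$. So Eq. 10 gives $F(y_n)\ge c_0e^{-(b+\epsilon)n}$, and then

$$\mathbb E_{\tau_n}J\big((\log\omega)_-\big)\ge c_0^MM^{-2}e^{\rho n}.$$

Since $p$ is bounded, $-V_t\le d\cdot t+C$, so $\mathbb E_{\tau_n}(\log\omega)_+=O(n)$. By Eq. 8, this contradicts equality in Eq. 11.

*Step 3.* We first show that $q$ is bounded. If not, the support of $m$ is unbounded below, and $q\uparrow\infty$ as $r\downarrow0$. Since $\log\omega\le\log\sup p-\log q$, monotone convergence gives $\mathbb E_\tau\Psi(\log\omega)\to\Psi(-\infty)$ as $\tau\to-\infty$. This contradicts Eqs. 7 and 11.

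Thus $-\log\omega\le C-\log p$. If $\beta>\gamma/(M-1)$, it follows as before that $J$ is bounded. Then Eqs. 8 and 11, restricted to $\xi\in[0,1]$, give

$$\int_\tau^{\tau+1}\mathbb E_u(U(t)-V_t)_+\,dt\le C\qquad\text{for all }\tau.$$

Since $q$ decreases in $r$, we have $U(t)\ge U(\tau)-d$ on this interval. If $\limsup U(\tau)/\tau>b'>\alpha$, then along a sequence the integral is at least $\min_{[\tau,\tau+1]}G_{b'}\to\infty$. So $\limsup U(\tau)/\tau\le\alpha$, which gives $\beta\le\alpha$. ∎

### A.3 Proofs for Section 5

**Proof of Theorem 4(a).** Here $\beta=\alpha>\gamma/(M-1)$, so Step 3 gives $U(t)/t\to\alpha$. Hence $\max_u\log\omega=o(t)$. Since $t$ has an exponential tail under $q$, every moment of $R$ is finite. ∎

**Proof of Theorem 4(b).** For $M=1$, we have $U(t)\sim e^{\gamma t}\mathbb E_uh$. So $\mathbb ER^v=\infty$ for all $v>1$, and $k=1$.

Let $M\ge2$. Eq. 5 implies that the ridge and wall rates are $\alpha$ and $\gamma$, so $\beta(q)=\beta_M$. This controls only a lower limit, and the main task is to rule out oscillations of $U(t)/t$. Put

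$$\theta=\sigma(h=0),\qquad \ell(t)=(U(t)-\alpha t)_+,\qquad j(t)=\mathbb E_uJ(e^{\gamma t}h).$$

The function $j$ is increasing, and is concave as a function of $e^{\gamma t}$.

*Reduction to $j$.* By Step 1, $\log\omega=\ell-H_t+o(t)$ uniformly, where $H_t=(1+o(1))e^{\gamma t}h$. Since $\Psi$ is Lipschitz, Eqs. 3 and 8 give

$$\mathbb E_u(\ell-H_t)_+=\mathbb E_uJ\big((H_t-\ell)_+\big)+o(t). \tag{12}$$

Since $J$ is concave and increasing with $J(0)=0$,

$$J(H_t)-J(\ell)\le J\big((H_t-\ell)_+\big)\le J(H_t),\qquad\mathbb E_uJ(H_t)=(1+o(1))j(t).$$

Since $J(y)=o(y)$, we also have $J(\ell)=o(\ell+t)$ and $j(t)=o(e^{\gamma t})$.

The left side of Eq. 12 lies between $\theta\ell$ and $\ell\,\sigma(H_t\le\ell)$. The lower bound shows that $\ell=o(e^{\gamma t})$. The upper bound is then $(\theta+o(1))\ell$. Therefore

$$U(t)=(1+o(1))\big(\alpha t+j(t)/\theta\big). \tag{13}$$

It remains to show that $j(t)/t\to c:=\theta(\beta_M-\alpha)$.

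*Lower bound.* Suppose $j(t_i)\le c't_i$ for some $t_i\to\infty$ and $c'<c$. By monotonicity and Eq. 13, $U\le(\alpha+c'/\theta+o(1))t_i$ on $[t_i-1,t_i]$. This would give $\beta(q)<\beta_M$. So $\liminf j(t)/t\ge c$.

*Upper bound.* Let $N(s)=J(e^{\gamma s})$. We have $-\log\omega\le C(1+e^{\gamma t})$ everywhere. So by Eq. 9 there is a constant $C_0$ such that

$$N'(s)\le\gamma e^{\gamma s}\,q(t\ge s-C_0)^{M-1}+o(1).$$

Fix $\delta>0$ and let $Z=\{s:N'(s)\ge\delta\}$. If $Z$ is unbounded, let $s\to\infty$ within $Z$. Then

$$e^{-\beta_Ms-O(1)}\le q(t\ge s-C_0)\le\exp\Big(-(1-o(1))\big(\alpha s+j(s-C_0)/\theta\big)\Big).$$

The first inequality uses the previous display and $\beta_M\ge\gamma/(M-1)$. The second uses Eq. 13, monotonicity of $j$, and $\alpha>0$.

Thus $j(s-C_0)\le(c+o(1))s$. With the lower bound, this gives $j(s-C_0)-j(s-C_0-1)=o(s)$. Concavity in $e^{\gamma t}$ then gives $j(s+B)\le(c+o(1))s$ for each fixed $B$. But $j(s+B)\ge\sigma(h\ge e^{-\gamma B})N(s)$. Letting $B\to\infty$ shows that $\limsup N(s)/s\le c/(1-\theta)$ along $Z$.

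Outside $Z$, the slope of $N$ is below $\delta$. So, whether or not $Z$ is bounded,

$$\limsup_{s\to\infty}N(s)/s\le c/(1-\theta)+\delta.$$

Let $\delta\to0$. Since $h$ is bounded, $j(t)\le(1-\theta)N(t+O(1))$, so $\limsup j(t)/t\le c$. This proves that $U(t)/t\to\beta_M$.

*Moments.* In $\mathbb ER^v=\int e^{(v-1)U}\mathbb E_ue^{-vV_t}dt$, bounded sets of $z$ contribute a finite amount. For large $t$, the integrand is $\exp\big(((v-1)\beta_M-v\alpha+o(1))t\big)$. So $k=1-\alpha/\beta_M$, which is Eq. 6.

Finally, $-\log\omega\le C(1+e^{\gamma t})$ everywhere, while $-\log\omega\ge e^{\gamma t}/C$ on a fixed fraction of each distant shell. Hence $F(y)=y^{-\beta_M/\gamma+o(1)}$. The last claim follows from

$$F(y)^M\le\mathbb P(\log R_M\le-y)\le F(y-\log M)^M.\qquad∎$$

**Proof of Theorem 5.** The ridge rate is $\alpha$ and the wall rate is zero, so Step 3 gives $U(t)/t\to\alpha$. Since $-\log\omega\le C(1+t)$, the function $F$ decays exponentially. By Eq. 9, so does $J'$. Thus $\Psi(-\infty)$ is finite, and $0<C_M<\infty$ by Eq. 7.

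Define the increasing function

$$Q_t(x)=\mathbb E_u\Psi\big(x-t(h-\alpha)\big)-\Psi(-\infty)=\int_{-\infty}^x\Psi'(y)\,\sigma\Big(h-\alpha\le\frac{x-y}t\Big)dy.$$

Fix $v>0$ and take $x=vt^{\kappa/(\kappa+1)}$. We have $\sigma(h-\alpha\le s)\le Cs^\kappa$ for all $s>0$, and $\Psi'$ decays exponentially at $-\infty$. So the range $y<0$ contributes $O((x/t)^\kappa)=o(1)$. Since $x\to\infty$, $x/t\to0$ and $\Psi'(\infty)=1$, the range $0\le y\le x$ contributes $(1+o(1))\,at^{-\kappa}x^{\kappa+1}/(\kappa+1)$. Therefore

$$Q_t\big(vt^{\kappa/(\kappa+1)}\big)\to\frac{av^{\kappa+1}}{\kappa+1}.$$

Eq. 3 places $\lambda-\Psi(-\infty)$ between the two values $Q_t(U(t)-\alpha t\pm C\log t)$. Taking $v$ just above and just below $C_M^{1/(\kappa+1)}$ proves the first claim.

For the second claim, put $t_y=(y^{\kappa+1}/C_M)^{1/\kappa}$ and fix $\epsilon>0$. For large $y$, the event $\log\omega>y$ requires $t\ge(1-\epsilon)t_y$. Conversely, it holds whenever $t\in[(1+\epsilon)t_y,(1+\epsilon)t_y+1]$ and $h(u)\le\alpha+1/t$. These directions have measure of order $t^{-\kappa}$. Since $U(t)\sim\alpha t$,

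$$e^{-(1+\epsilon+o(1))\alpha t_y}\le\mathbb P(\log R>y)\le e^{-(1-\epsilon-o(1))\alpha t_y}.$$

Letting $\epsilon\to0$ completes the proof. ∎
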